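# The limits of arm-wise information criteria in multi-arm trials with a clinical target

Claude

*Autonomous unpublished manuscript*

## Abstract

Several response-adaptive designs search for the treatment closest to a clinical target by scoring each arm on its own data and treating the next patient in the best-scoring arm. The weighted-entropy (WE) design of Caruso and Mozgunov is one of them. We determine how much can be gained from a better score, for normal responses with a common known variance. Designs are compared through the exponential rate at which the probability of incorrect selection decays. Suppose that the distance of the best arm from the target is at most $r<1$ times that of every other arm. We show that the WE design with $\kappa\ge1$, if it recommends the most allocated arm, asymptotically needs at most $(1+r^2)/(1-r)^2$ times as many patients as the best fixed allocation chosen with knowledge of the true means. This holds for any number $K$ of arms. Our main result is a matching lower bound: no choice of arm-wise scores guarantees a smaller factor for all $K$. For each finite $K$, we find the best arm-wise factor up to absolute constants. Among all designs, with $r$ given, the best factor has order $1+\log\min\{K,1/(1-r)\}$.

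## 1 Introduction

Early-phase trials often compare several treatments in order to take one of them forward. For some continuous endpoints, such as pharmacodynamic markers, both low and high responses are undesirable. The preferred treatment is then the one whose mean is closest to a target $\gamma$ fixed by clinicians. A wrong selection affects all later patients, so it matters how reliably a design can select with the patients available.

Caruso and Mozgunov (2024), building on Mozgunov and Jaki (2020), proposed the class WE$(p,\kappa)$ for this setting. Each patient receives the arm with the largest information gain, computed from an entropy weighted around $\gamma$. They study consistency and limiting allocation ratios, and they stress the freedom to choose other weight functions. Their error bound is written in terms of the final arm sizes. These are random, so the bound does not give a rate in the total sample size.

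Whatever the weight function, the information gain of an arm is computed from that arm's data alone. We call such designs *arm-wise*. In this work, we find how far the selection accuracy of the WE design can be improved within this class, and how much further it can be improved outside it.

We consider normal responses with a common known variance, and we compare large-sample error rates with those of the best fixed allocation for the true scenario. The answer depends on a bound $r$ on the ratio of the two smallest distances from the target. Write $\varepsilon=1-r$. We obtain three conclusions.

1. For $r<1$, the smallest inflation of the sample size that arm-wise designs can guarantee for all $K$ is exactly $(1+r^2)/(1-r)^2$. The WE rule with $\kappa\ge1$ attains it for all $r$ at once, provided that it recommends the most allocated arm.
2. For a given $K$, the smallest arm-wise inflation has order $\min\{\varepsilon^{-2},L\}$, where $L^{2+\varepsilon\sqrt L}=K$.
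3. Among all designs, the smallest inflation has order $1+\log\min\{K,1/\varepsilon\}$.

The designs in the last two statements may use the value of $r$.

Our work belongs to the literature on fixed-budget best-arm identification. The benchmark is due to Glynn and Juneja (2004). When the largest mean is sought, every design loses a factor of order $\log K$ against it in some scenario (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026). These bounds involve no target and do not separate arm-wise designs from others. Garivier et al. (2017) study the arm closest to a target, but at fixed confidence.

The closest upper bound is that of Locatelli et al. (2016). With equal variances, WE$(p,1)$ allocates like their APT rule at zero tolerance. They show that, if the best mean is known and used as the threshold, recommending the most sampled arm is optimal up to a constant factor. This corresponds to $r=0$. We treat every $r<1$, find the exact constant, and prove that no arm-wise rule improves it.

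Arm-wise rules have also been studied as a class. Li et al. (2023, 2025) prove positive results for greedy and upper-confidence scores as $K$ grows. Gore and Kalyanakrishnan (2026) show that scores which depend only on an arm's own history, and are updated only when it is sampled, cannot achieve optimal cumulative regret. Our lower bounds concern the final selection and its dependence on the target.

## 2 Methodology

### 2.1 Model assumptions

A trial assigns $N$ patients sequentially to $K\ge2$ arms. Responses are independent, and those in arm $j$ follow $N(\mu_j,\sigma_j^2)$ with $\sigma_j$ known. **The variances are equal throughout, except in Theorem 1(ii).** A design specifies, for each $N$, an allocation rule and a final recommendation $\widehat j$. We write $N_j$ for the final size of arm $j$.

Let $d_j=|\mu_j-\gamma|$, with ordered values $d_{(1)}\le d_{(2)}\le\dots$. For $r\in[0,1]$, let $\mathcal M(r)$ be the set of scenarios $\mu$ with a unique best arm $j^*=\operatorname{argmin}_j d_j$ and
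$$d_{(1)}\le r\,d_{(2)}.$$
Thus $r=0$ means that one arm is on target, while $r=1$ requires only uniqueness. The gaps are $\delta_j=d_j-d_{(1)}$.

### 2.2 Arm-wise allocation rules

A design is **arm-wise** if each patient is assigned to the arm with the smallest score, with ties going to the smallest label. The score of arm $j$ takes values in $[-\infty,\infty]$. It may be any measurable function of the responses seen so far in arm $j$ and of a random seed private to that arm. Seeds are independent of each other and of the responses.

The function may depend on $j$, $N$, $K$, $\gamma$, $r$ and the variances. It may not depend on the number of patients treated so far in other arms. The final recommendation may use all the data in any way.

After a burn-in of $B\ge1$ patients per arm, WE$(p,\kappa)$ maximizes the information gain in Theorem 1 of Caruso and Mozgunov (2024). Equivalently, it minimizes
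$$
I_{j,n}=b_{j,n}^2\,\frac{n(\bar x_{j,n}-\gamma)^2}{\sigma_j^2}-b_{j,n},
\qquad
b_{j,n}=\frac{\sigma_j^{2-p}n^\kappa}{\sigma_j^{2-p}n^\kappa+n},
\tag{1}
$$
where $n$ is the current size of arm $j$ and $\bar x_{j,n}$ is its sample mean.

A burn-in corresponds to a score of $-\infty$, and a cap on the arm size to a score of $+\infty$. The class therefore contains the WE construction with any weight function, independent priors, burn-in and cap. It also contains the current belief rule and both Gittins-type comparators of that paper.

### 2.3 Inflation of the sample size

The error exponent of a design is
$$E(\mu)=\liminf_{N\to\infty}-\frac1N\log \mathbb P_\mu(\widehat j\ne j^*).$$
Among designs that use fixed proportions $\omega$ and recommend the closest sample mean, the largest exponent is
$$
\Gamma(\mu)=\max_{\omega}\min_{j\ne j^*}
\frac{\delta_j^2}{2(\sigma_{j^*}^2/\omega_{j^*}+\sigma_j^2/\omega_j)}.
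\tag{2}
$$
The maximizing proportions depend on the unknown means.

The ratio $\Gamma(\mu)/E(\mu)$ is the factor by which a design must be enlarged to match this benchmark at small error probabilities. We call its supremum over $\mathcal M(r)$ the **inflation** of the design. For example, equal allocation with the closest sample mean has inflation $K/2$ for every $r$.

Let $A(K,r)$ be the infimum of the inflation over arm-wise designs, and $G(K,r)$ the infimum over all designs.

## 3 Optimality of the weighted-entropy criterion

### 3.1 A guarantee for any number of arms

For $r<1$, define
$$\Lambda(r)=\frac{1+r^2}{(1-r)^2}.$$

**Theorem 1.** *Run WE$(p,\kappa)$ with any $p$ and any fixed burn-in, and recommend an arm maximizing $N_j/\sigma_j^2$. Let $K\ge2$, $r\in[0,1)$ and $\mu\in\mathcal M(r)$.*

*(i) If the variances are equal and $\kappa\ge1$, then $E(\mu)\ge\Gamma(\mu)/\Lambda(r)$.*

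*(ii) If the variances are arbitrary and $\kappa>1$, then $E(\mu)\ge\Gamma(\mu)/(\Lambda(r)+1)$.*

The proofs of all four theorems are collected in the Supplementary Material.

The design uses no knowledge of $r$, and its allocation does not use $N$. With equal variances, it matches the best fixed allocation whenever the best arm is on target. The factor is at most $1.625$ for $r=0.2$ and at most $5$ for $r=0.5$. In the unequal-variance Scenarios I and II of Caruso and Mozgunov (2024), part (ii) gives factors of at most $2.60$ and $3.24$.

### 3.2 A matching lower bound

The factor $\Lambda(r)$ grows like $2/\varepsilon^2$ as the two best arms become similar. One might hope to remove this growth with a sharper weight function. Theorem 2 shows that this cannot be done uniformly in $K$.

**Theorem 2.** *Assume a common known variance. For every $r\in[0,1)$,*
$$\sup_{K\ge2}A(K,r)=\lim_{K\to\infty}A(K,r)=\frac{1+r^2}{(1-r)^2}.$$

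The lower bound allows the scores to be chosen separately for each $K$, $r$ and $N$, and allows any recommendation rule.

The proof sets two requirements against each other. To beat $\Lambda(r)$, a design must favour two close competitors over a crowd of distant arms by more than inverse-square allocation does. An arm-wise score expresses the same preferences whichever other arms are present. These preferences can therefore be chained, and they force the share of an arm at distance $x$ to fall faster than $x^{-2}$. But an on-target arm can then appear distant by chance and be neglected, with a probability that is too large.

## 4 Selecting $\kappa$ for a given number of arms

The chain used in Theorem 2 needs many arms. With fewer arms, a greedier score can do better. Let $L\ge1$ be the unique solution of
$$L^{2+\varepsilon\sqrt L}=K,$$
and put $\Phi(K,r)=\min\{\varepsilon^{-2},L\}$, with $1/0=\infty$.

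When $L<\varepsilon^{-2}$ and $K\ge16$, define the **capped WE design** as follows:

1. treat $\lfloor N/(2K)\rfloor$ patients in each arm;
2. continue with WE$(p,\kappa)$ for $\kappa=(1+\varepsilon\sqrt L)/2$, closing an arm when it reaches $\lceil N/(4L)\rceil$ patients;
3. among the arms with the most patients, recommend the one with the closest sample mean.

**Theorem 3.** *Assume a common known variance. For all $K\ge2$ and $r\in[0,1]$,*
$$\frac{\Phi(K,r)}{1152}\le A(K,r)\le144\,\Phi(K,r).$$
*The upper bound is achieved by the design of Theorem 1 if $L\ge\varepsilon^{-2}$. Otherwise it is achieved by the capped WE design if $K\ge16$, and by equal allocation if $K<16$.*

The function $\Phi$ has order $\sqrt K$ when $K\le\varepsilon^{-4}/\log^4(e/\varepsilon)$, and equals $\varepsilon^{-2}$ when $K\ge\varepsilon^{-6}$. As $K$ grows, the prescribed $\kappa$ increases towards $1$. Thus, once a proportional burn-in and a cap are allowed, the Gaussian weight function is within a constant factor of the best arm-wise score in every regime.

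## 5 Designs that are not arm-wise

Much more can be gained by leaving the class. Put $J=1+\lceil\log_2\min\{K,\varepsilon^{-2}\}\rceil$ and consider the following design:

1. run WE$(p,1)$ on half of the patients, and keep the arms whose size is at least one sixth of the largest;
2. divide the other half into $J$ equal rounds, each shared equally among the remaining arms;
3. after each of the first $J-1$ rounds, keep the closest half of the arms (rounded up), judged by that round's sample means;
4. recommend the closest arm in the last round.

The later steps are a shortened form of sequential halving (Karnin et al., 2013). The first step uses the target to limit the number of rounds needed.

**Theorem 4.** *Assume a common known variance. For all $K\ge2$ and $r\in[0,1]$,*
$$\max\Bigl\{\frac12,\ \frac1{32}\log\min\{K,\lfloor1/\varepsilon\rfloor\}\Bigr\}\le G(K,r)\le480\,J.$$
*The upper bound is achieved by the design above.*

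The lower bound adapts the construction of Carpentier and Locatelli (2016). As $\varepsilon\to0$, the best guarantee valid for all $K$ therefore has order $\log(1/\varepsilon)$ in general, against $(2+o(1))/\varepsilon^2$ for arm-wise designs.

## 6 Discussion and future directions

We have examined the room for improvement in the WE design under a worst-case, large-sample criterion. With equal variances and $\kappa\ge1$, recommending the most allocated arm already gives the best arm-wise guarantee valid for all $K$. Further progress on that guarantee cannot come from the weight function. It requires a different kind of allocation rule, such as one with scheduled eliminations.

Theorem 1 applies to trials of any number of arms, but Theorem 2 concerns large $K$. The constants in Theorems 3 and 4 are too loose to rank designs in a four-arm trial. The results also concern selection only, so patient benefit and type-I error would still need separate calibration. Sharp constants for finite $K$, and the exact value under unequal or unknown variances, are left open.

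# Supplementary Material

## A Proofs

### A.1 Preliminary results

We take $\gamma=0$ and rescale a common variance to $1$. Each arm is given an infinite sequence of responses, which the design reads in order. In the upper bounds, arm 1 is the best arm.

**Bounds on the benchmark.** For unit variances, let $\delta=\min_{j\ne j^*}\delta_j$ and
$$H=\sum_{j\ne j^*}\frac1{\delta_j^2},\qquad V=\frac2{\delta^2}+\sum_{j\ne j^*}\frac1{\delta_j^2-\delta^2/2}.$$
Then
$$H\le\frac1{2\Gamma}\le V\le4H.\tag{3}$$
The first inequality holds because the optimal proportions satisfy $\omega_j\ge2\Gamma/\delta_j^2$. For the second, take $\omega$ in (2) proportional to the terms of $V$. The third follows from $\delta\le\delta_j$.

**Reduction for upper bounds.** Define
$$\xi_j=\max_{1\le n\le N}\sqrt{n/N}\,|\bar x_{j,n}-\mu_j|/\sigma_j.$$
A union bound over the $K$ sample sizes gives, for $a>0$,
$$\mathbb P\Bigl(\sum_j\xi_j^2>a\Bigr)\le N^K\,\mathbb P(\chi^2_K>Na)=e^{-Na/2+o(N)}.\tag{4}$$
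To prove $E\ge a_0/2$, it is therefore enough to exclude, for each $a\in(0,a_0)$, a sequence of trial outcomes with $N\to\infty$, $\sum_j\xi_j^2\le a$ and a wrong recommendation.

Given such a sequence, we pass to a subsequence on which the recommended arm $j\ne1$ is constant and all $\xi_k$ and $N_k/N$ converge. We denote the limits by $\xi_k$ and $w_k$.

### A.2 Proof of Theorem 1

Write $\Lambda=\Lambda(r)\ge1$ and $g=2\Gamma$, and let $\omega$ attain (2). Put $a_0=g/\Lambda$ in case (i) and $a_0=g/(\Lambda+1)$ in case (ii). Take a sequence as in A.1 and set $s_k=\sqrt{w_k}/\sigma_k$.

In both cases, the numbers $b_{k,n}$ in (1) are bounded above by a limit $b\in(0,1]$ common to all arms. Hence, after the burn-in, the score of arm 1 never exceeds
$$Nb^2(d_1s_1+\xi_1)^2+o(N).$$
If $w_k>0$, the score of arm $k$ just before its last assignment is at least
$$Nb^2(d_ks_k-\xi_k)_+^2-o(N),$$
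and it is no larger than the score of arm 1 at that time. Thus
$$d_ks_k\le d_1s_1+\xi_1+\xi_k\qquad(k\ne1).\tag{5}$$
This also holds trivially when $w_k=0$.

Since arm $j$ is recommended, $s_1\le s_j$. Put $\ell=d_1s_j+\xi_1$ and $P=\xi_1^2+\xi_j^2$. Taking $k=j$ in (5) gives $\delta_js_j\le\xi_1+\xi_j$, and hence $\delta_j\ell\le d_j\xi_1+d_1\xi_j$. By the Cauchy–Schwarz inequality,
$$\delta_j^2s_j^2\le2P,\qquad \ell^2\le\frac{d_1^2+d_j^2}{\delta_j^2}P\le\Lambda P.\tag{6}$$
The last step uses $d_1/d_j\le r$ and the monotonicity of $\Lambda(\cdot)$.

*Arms 1 and $j$.* By (2) and Cauchy–Schwarz,
$$(\omega_1+\omega_j)\delta_j^2\ge g(\sigma_1+\sigma_j)^2\ge2a_0(\sigma_1^2+\sigma_j^2).$$
The second inequality uses equal variances and $a_0\le g$ in case (i), and $a_0\le g/2$ in case (ii). With (6), this gives
$$a_0(w_1+w_j)\le a_0(\sigma_1^2+\sigma_j^2)s_j^2\le(\omega_1+\omega_j)P.\tag{7}$$

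*The other arms.* For $k\ne1,j$, inequalities (5) and (6) and Cauchy–Schwarz give
$$d_k^2s_k^2\le(\xi_k+\sqrt{\Lambda P})^2\le(1+\Lambda/\omega_k)(\xi_k^2+\omega_kP).$$
The quantity $a_0(1+\Lambda/\omega_k)$ is at most $g(1/\omega_1+1/\omega_k)$ in case (i), and at most $g/\omega_k$ in case (ii). By (2), it is at most $\delta_k^2/\sigma_k^2\le d_k^2/\sigma_k^2$ in both cases. Therefore
$$a_0w_k\le\xi_k^2+\omega_kP.\tag{8}$$

Summing (7) and (8) yields $a_0\le\sum_k\xi_k^2\le a$, a contradiction. Hence $E\ge a_0/2$. ∎

### A.3 Two lemmas for the lower bounds

The first lemma is a standard change of measure and applies to any design.

**Lemma 1.** *Let $\lambda$ be a mean vector with $\lambda_i=\lambda_{i'}=x$ for two arms $i\ne i'$. Let $m\ge1$ and $n=\lceil N/m\rceil$. Suppose that $\mathbb P_\lambda(N_i\le n,\ N_{i'}\le n)\ge2^{-K}$ for infinitely many $N$. Replace $(\lambda_i,\lambda_{i'})$ by $(\alpha,\beta)$ or by $(\beta,\alpha)$, and suppose that the arm with mean $\alpha$ is then uniquely best. In one of these two scenarios,*
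$$E\le\frac{C}{2m},\qquad C=(x-\alpha)^2+(x-\beta)^2.$$

*Proof.* At most one of $i,i'$ is recommended. After exchanging them if necessary, the event
$$F=\{N_i\le n,\ N_{i'}\le n,\ \widehat j\ne i\}$$
has $\lambda$-probability at least $2^{-K-1}$ for infinitely many $N$. Let $\mu$ be the scenario with $\mu_i=\alpha$.

The event $F$ is determined by the first $n$ responses of arms $i$ and $i'$, the other arms' responses, and the randomization. On these variables, the likelihood ratio of $\mu$ to $\lambda$ is $\exp(\sqrt{nC}\,Z-nC/2)$, where $Z$ is standard normal under $\lambda$. Choose $z$ with $\mathbb P(Z<-z)=2^{-K-2}$. For infinitely many $N$,
$$\mathbb P_\mu(F)\ge2^{-K-2}\exp(-nC/2-z\sqrt{nC}).$$
Since $F$ implies an error under $\mu$, the claim follows. ∎

Apply Lemma 1 with $m=1$, $x=1$ and $(\alpha,\beta)=(0,2)$, placing all other arms far from the target. Then $E\le1$, while $V$ is arbitrarily close to $1$. By (3),
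$$A(K,r)\ge G(K,r)\ge\tfrac12.\tag{9}$$

Now fix an arm-wise design. We describe it through running maxima of its scores, a device used by Weber (1992) and Li et al. (2023).

Let $W_j(x,m)$ be the largest of the scores of arm $j$ after $0,1,\dots,\lceil N/m\rceil-1$ responses, when its mean is $x$. Let $c_j(x,m)$ be a median of $W_j(x,m)$. Order the $K$ pairs $(c_j(x,m),j)$ lexicographically, and let $q_N(x,m)$ be the $\lceil K/2\rceil$-th smallest. Write
$$(x,m)\prec(y,m')\quad\text{if}\quad q_N(x,m)<q_N(y,m')\text{ for all large }N.$$
Informally, an arm at $x$ reaches the share $1/m$ before an arm at $y$ reaches the share $1/m'$. By construction, **the relation $\prec$ has no cycles**.

**Lemma 2.** *Suppose that the design has inflation at most $R$ on $\mathcal M(r)$. Let $m,m'$ be positive integers with $K\ge2m'+4$. Let $\nu=(\alpha,\beta,y,\dots,y)$ be a scenario with $m'+2$ arms, whose first arm is uniquely best and which satisfies $d_{(1)}\le rd_{(2)}$. Put $C=(x-\alpha)^2+(x-\beta)^2$. If $R\,C\,V(\nu)<m$, then $(x,m)\prec(y,m')$.*

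*Proof.* Extend $\nu$ to a $K$-arm scenario $\nu^+\in\mathcal M(r)$ by adding arms with mean $Y$. Choose $Y$ so large that $R\,C\,V(\nu^+)<m$.

Suppose that $q_N(x,m)\ge q_N(y,m')$ for infinitely many $N$. For each such $N$, choose two labels $i,i'$ whose pairs for $(x,m)$ are at least $q_N(x,m)$. Choose also a set $T$ of $m'$ other labels whose pairs for $(y,m')$ are at most $q_N(y,m')$. This is possible because $K/2\ge m'+2$. Along a subsequence, the chosen labels are constant.

Let $\lambda$ have mean $x$ on $\{i,i'\}$, mean $y$ on $T$, and mean $Y$ elsewhere. By independence of the arms, with probability at least $2^{-K}$ we have both
$$W_k(x,m)\ge c_k(x,m)\quad(k=i,i')\qquad\text{and}\qquad W_j(y,m')\le c_j(y,m')\quad(j\in T).$$
On this event, $(W_j(y,m'),j)<(W_i(x,m),i)$ for every $j\in T$. The inequality is strict because the labels differ.

Suppose that $N_i\ge\lceil N/m\rceil$ on this event. Then arm $i$ was chosen at a time when its score equalled $W_i(x,m)$. Since $N_i\ge1$, some $j\in T$ has $N_j<\lceil N/m'\rceil$. The score of that arm never exceeded $W_j(y,m')$, so it had priority over $i$ at that time. This is a contradiction. The same argument applies to $i'$.

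Lemma 1 now gives a permutation $\mu$ of $\nu^+$ with $E(\mu)\le C/(2m)$. However, (3) and the assumed inflation give $E(\mu)\ge1/(2RV(\nu^+))>C/(2m)$. ∎

One special case will close the cycles below. Take $x\ge1$, $y=1$ and $(\alpha,\beta)=(0,x)$. Then $C=x^2$ and $V(\nu)\le4(m'+1)\le8m'$. Hence, when $K\ge2m'+4$,
$$8Rm'x^2<m\quad\Longrightarrow\quad(x,m)\prec(1,m').\tag{10}$$

### A.4 Proof of Theorem 2

Theorem 1 gives $A(K,r)\le\Lambda(r)$ for every $K$. Fix $0<R<\Lambda(r)$. We show that, for all large $K$, no arm-wise design has inflation at most $R$.

Put $h=(1-r^2)/(1+r^2)\in(0,1]$. Choose integers $t\ge3$ and $m_0\ge1$ such that
$$\frac R{\Lambda(r)}\left(\frac4{h^2m_0}+\frac{t^2+1}{t^2-2t}\right)<1.\tag{11}$$
Then choose $k\ge1$ such that $8Rt^{2k}<(t^2+1)^k$. Set
$$x_i=t^i,\qquad m_i=m_0(t^2+1)^i\qquad(0\le i\le k).$$
Suppose that $K\ge2m_k+4$ and that such a design exists.

For $i<k$, apply Lemma 2 with $(x,m)=(x_i,m_i)$, $(y,m')=(x_{i+1},m_{i+1})$ and
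$$\beta=\frac{1+r}{1+r^2}\,x,\qquad\alpha=r\beta.$$
Here $\alpha\le x$, $\beta<y$, $\beta-\alpha=hx$ and $C=x^2/\Lambda(r)$. Moreover,
$$V(\nu)=\frac4{h^2x^2}+\frac{m_{i+1}}{(tx-\alpha)^2-h^2x^2/2}
\le\frac1{x^2}\left(\frac4{h^2}+\frac{m_{i+1}}{t^2-2t}\right).$$
By (11), $R\,C\,V(\nu)<m_i$. Consequently,
$$(1,m_0)\prec(x_1,m_1)\prec\dots\prec(x_k,m_k).$$
The choice of $k$ gives $8Rm_0x_k^2<m_k$. By (10), $(x_k,m_k)\prec(1,m_0)$. This is a cycle, which is impossible. ∎

### A.5 Proof of Theorem 3

**Lower bound.** First let $\varepsilon>0$, and take an arm-wise design with finite inflation $R$. Put $Q=\lfloor R\rfloor+1$, so that $R<Q\le2R$ by (9). It suffices to prove $\Phi<576Q$.

Let $\eta=4\varepsilon\sqrt Q$. If $\eta>1/6$, then $\varepsilon^{-2}<576Q$ and we are done. Otherwise set
$$x_i=(1+\eta)^i,\qquad m_i=8Q\,2^i,\qquad k=\lceil(1+6\eta)\log_2(8Q)\rceil,$$
and suppose that $K\ge2m_k+4$.

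For $i<k$, apply Lemma 2 to $(x_i,m_i)$ and $(x_{i+1},m_{i+1})$ with $(\alpha,\beta)=(rx_i,x_i)$. Then $C=\varepsilon^2x_i^2$. Using $V\le4H$,
$$R\,C\,V(\nu)\le R\left(4+\frac{8m_i\varepsilon^2}{\eta^2}\right)<4Q+\frac{m_i}2\le m_i.$$
Thus $(x_i,m_i)\prec(x_{i+1},m_{i+1})$.

Since $(1+\eta)^2\le2^{3\eta}$ and $(1-3\eta)(1+6\eta)\ge1$, we have $2^k/x_k^2\ge8Q>8R$. So (10) closes a cycle. It follows that
$$K<2m_k+4\le5(8Q)^{2+6\eta}\le(576Q)^{2+\varepsilon\sqrt{576Q}}.$$
Hence $L<576Q$, as required. The case $r=1$ follows by letting $r\uparrow1$, because $A(K,1)\ge A(K,r)$ and $\Phi(K,r)\to\sqrt K=\Phi(K,1)$.

**Upper bound.** If $L\ge\varepsilon^{-2}$, Theorem 1 gives inflation at most $2\varepsilon^{-2}=2\Phi$. If $K<16$, equal allocation has exponent $\delta^2/(4K)$, while $\Gamma\le\delta^2/8$. Its inflation is then below $8$.

In the remaining case, put
$$\theta=\frac{\varepsilon\sqrt L}2\in[0,\tfrac12),\qquad v=\frac1{2K},\qquad u=\frac1{4L}.$$
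Then $\kappa=\frac12+\theta$ and $K=L^{2+2\theta}$. Since $L\le\sqrt K\le K/4$, the caps leave room for all $N$ patients.

Take a sequence as in A.1 with $a<a_0=1/(144LH)$. Suppose first that arm 1 reaches the cap infinitely often along it. Then so does the recommended arm $j$, with a sample mean at least as close to the target. This gives $\delta_j\le2\sqrt{a/u}$, and so $a\ge1/(16LH)$, a contradiction. We may therefore assume that arm 1 always remains open.

Let $c=\sigma^{2-p}$, where $\sigma$ is the standard deviation before rescaling. Uniformly over the arm sizes reached after the burn-in, (1) gives
$$\frac{I_{k,n}}{c^2N^{2\theta}}=(n/N)^{2\theta}\,\bar x_{k,n}^2+o(1).$$
Write $w=w_j=\max_kw_k$, so that $w\ge1/K>v$. Comparing arm $k$ with arm 1 just before its last assignment shows that, whenever $k\ne1$ and $w_k>v$,
$$w_k^\theta\bigl(d_k-\sqrt{a/w_k}\bigr)\le\max_{t\in[v,w]}t^\theta\bigl(d_1+\sqrt{a/t}\bigr).\tag{12}$$
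The function being maximized is convex in $\log t$, so the maximum is attained at $v$ or at $w$.

We claim that $w_k\delta_k^2\le36La$ for every such $k$. We may assume $w_k\delta_k^2>16a$. The left side of (12) is then at least $w_k^\theta(d_1+3\delta_k/4)$.

*Maximum at $v$.* Since $w_k>v$, inequality (12) gives $(w_k/v)^\theta\,3\delta_k/4\le\sqrt{a/v}$. Also $w_k/v\le K/L=L^{1+2\theta}$. Hence
$$w_k\delta_k^2\le\tfrac{16}9a\,(w_k/v)^{1-2\theta}\le\tfrac{16}9aL.$$

*Maximum at $w$.* Put $\rho=\sqrt{a/w}$, so that $\rho<\delta_k/4$. Applying (12) to arm $j$ gives $\varepsilon d_1\le\delta_j\le2\rho$, and so $\varepsilon(d_1+\rho)\le3\rho$. Applying it to arm $k$ gives
$$(w/w_k)^\theta\ge1+\frac{\delta_k}{2(d_1+\rho)}\ge1+\frac{\varepsilon\delta_k}{6\rho}.$$
The first inequality rules out $\theta=0$. Raising to the power $1/(2\theta)\ge1$ and using Bernoulli's inequality,
$$\sqrt{w/w_k}\ge\frac{\varepsilon\delta_k}{12\theta\rho}=\frac{\delta_k}{6\sqrt L\,\rho}.$$
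This is equivalent to the claim.

Finally,
$$1=\sum_kw_k\le u+(K-1)v+36LaH<\tfrac14+\tfrac12+\tfrac14,$$
a contradiction. Thus $E\ge1/(288LH)\ge\Gamma/(144L)$ by (3). ∎

### A.6 Proof of Theorem 4

**Lower bound.** In view of (9), we may assume $m=\min\{K,\lfloor1/\varepsilon\rfloor\}\ge2$. Take a design with finite inflation $R$.

Let $\lambda_i=m-2+i$ for $1\le i\le K$. For $2\le k\le m$, obtain $\mu^k$ by moving arm $k$ to $m-k$. All these scenarios belong to $\mathcal M(r)$. The gaps of $\mu^k$ are distinct integers that are at least $k-1$. Hence $H(\mu^k)\le2/(k-1)$ and, by (3), $\Gamma(\mu^k)\ge(k-1)/16$.

The Kullback–Leibler divergence between the trial laws under $\lambda$ and $\mu^k$ is $2(k-1)^2\,\mathbb E_\lambda N_k$. The data-processing inequality (Kaufmann et al., 2016, Lemma 1) gives
$$2(k-1)^2\,\mathbb E_\lambda N_k\ge\mathbb P_\lambda(\widehat j=1)\log\frac1{\mathbb P_{\mu^k}(\widehat j=1)}-\log2.$$
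Finite inflation implies $\mathbb P_\lambda(\widehat j=1)\to1$. Take a subsequence on which every $\mathbb E_\lambda N_k/N$ converges, to $w_k$ say. Then $E(\mu^k)\le2(k-1)^2w_k$, so $Rw_k\ge1/(32(k-1))$. Summing over $k$ gives $R\ge(\log m)/32$.

**Upper bound.** Define $\xi_k$ and $w_k$ relative to the first phase alone, and put $a=1/(16H)$. By (4), the event $\sum_k\xi_k^2\le a$ fails with probability at most $e^{-N/(64H)+o(N)}$.

Inequality (5) did not use the recommendation rule. Every limit of outcomes in this event therefore satisfies
$$w_k\le\frac{2d_1^2w_1+8a}{d_k^2}\qquad(k\ne1).$$
Summing gives $1\le w_1(1+2d_1^2H)+\frac12$. Since $d_{(2)}^2H\ge1$, it follows that
$$w_1\ge\frac1{6d_{(2)}^2H},\qquad w_k\le2w_1+\frac1{2d_{(2)}^2H}\le5w_1.$$
Hence, on this event and for large $N$, the first phase keeps arm 1 and keeps at most $37d_{(2)}^2H$ arms. Because $\varepsilon d_{(2)}\le\delta$ and $\delta^2H\ge1$, at most $38\delta^2H$ arms remain after the $J-1$ halvings.

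In a round with $s$ arms, each receives at least $N/(3Js)$ new patients for large $N$. Conditionally on the past, all sample means of that round are within $\sqrt{s/(160H)}$ of the true means, except with probability at most $2Ke^{-N/(960JH)}$. When they are, arm $k$ can tie or beat arm 1 only if
$$\delta_k^2\le\frac s{40H}.$$
By the definition of $H$, at most $s/40$ arms satisfy this, so arm 1 survives every halving. In the last round $s\le38\delta^2H$, so no arm satisfies it and arm 1 is recommended.

A union bound over the first phase and the $J$ rounds gives $E\ge1/(960JH)\ge\Gamma/(480J)$. ∎
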